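# The population size needed for time-uniform Moran approximations of Feynman–Kac formulae with reversible mutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Moran particle approximation of Feynman–Kac formulae when the mutation is a reversible Markov process started at equilibrium and the fitness is any time-dependent function with values in $[0,u]$. We determine how many particles make the error small for all times and all such fitness functions. Up to a power, and up to an arbitrarily small relative change of $u$, this number is the inverse of a discounted probability of passing between two sets of Dirichlet eigenvalue less than $u$. The constants depend neither on the mutation nor on the state space. For ergodic mutations with transition densities, the critical value of $u$ is the bottom of the essential spectrum, and the rate $N^{-1/2}$ holds below $8/9$ of this value. A logarithmic Sobolev inequality gives a dimension-free bound.

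*Keywords:* Moran particle systems; Feynman–Kac formulae; Time-uniform propagation of chaos; Dirichlet eigenvalues; Essential spectrum

## 1. Introduction

### 1.1. Motivations

A normalized Feynman–Kac formula can be estimated by weighting independent trajectories of a Markov process, but the weights degenerate as time grows. Del Moral and Miclo (2000) proposed instead a continuous time Moran system, in which fit particles replace other ones. For $N$ particles, they proved an $\mathbb L^1$ error bound $C_T/\sqrt N$ on $[0,T]$. With filtering in mind, they allowed the fitness to depend on time without regularity.

Their constant $C_T$ comes from Gronwall's lemma, so this bound does not yet show an advantage over independent sampling. One would like to know for which mutations the selection keeps the error small at all times, and with how many particles.

Many sufficient conditions are known. The first ones ask the Feynman–Kac flow to forget its initial condition uniformly; see Del Moral and Guionnet (2001), Rousset (2006), Cloez and Corujo (2022) and Journel and Rousset (2024). On noncompact spaces, van Handel (2009) treats time averages under a tightness assumption, and Whiteley (2013) uses drift and local minorization conditions. Del Moral and Gerber (2026) let the potentials confine the particles. Del Moral, Gerber and Jasra (2026) obtain the time-uniform rate $N^{-1/2}$ for unbounded potentials, under Lyapunov conditions and a lower bound on the ground state.

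In the other direction, there are particular models that require exponentially many particles (Jarret et al., 2016). For independent weighted samples, Chatterjee and Diaconis (2018) found the necessary and sufficient sample size. We are not aware of a corresponding published result for the time-uniform accuracy of the Moran system.

We give one here, in the worst case over bounded fitness functions, for every reversible mutation. A single quantity, defined from the mutation alone, bounds the required population size from above and from below. No minorization, Lyapunov function, ground state or gradient estimate is assumed. The upper bound rests on a simple observation: the law of one particle solves a *linear* Feynman–Kac equation with an unknown but bounded potential. Energy estimates which hold for all bounded potentials therefore apply to the particle system itself.

Several tools are borrowed. The telescoping of the error is that of Del Moral and Guionnet (2001). Eberle and Marinelli (2013) used $\mathbb L^p$ estimates of Feynman–Kac propagators for particle systems whose mutation preserves the current target law. Our energy estimates follow the Faber–Krahn method of Grigor'yan (1994) and Goel et al. (2006). The links between small sets, uniform positivity and the spectrum go back to Aida (1998) and Wang (2000); see also Miclo (2015).

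Section 2 contains the analytic estimates and Section 3 the facts needed about the particles. The main results are proved in Section 4. Section 5 treats positive curvature, bounded generators, and Riemannian and Euclidean diffusions.

### 1.2. The particle model and statement of the results

Let $X$ be a Markov process on a Polish space $E$, reversible with respect to a probability $\mu$. Write $(P_t)$ for its semigroup, $L$ for its generator in $\mathbb L^2(\mu)$ and $\mathcal E$ for its Dirichlet form. A *fitness of strength $u$* is a measurable function $U:\mathbb R_+\times E\to[0,u]$. Given an initial law $\eta_0$, set

$$
\gamma_t(f)=\mathbb E_{\eta_0}\Big[f(X_t)\,e^{\int_0^tU_s(X_s)\,ds}\Big],\qquad \eta_t(f)=\frac{\gamma_t(f)}{\gamma_t(1)} .
$$

The particles $\xi^1_t,\dots,\xi^N_t$ start independently with law $\eta_0$. Between selections they move as independent copies of $X$. For each ordered pair $(i,j)$, particle $i$ jumps onto particle $j$ at rate $U_t(\xi^j_t)/N$. Let $\eta^N_t$ be their empirical measure. Taking $\eta_0=\mu$, we study the worst error

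$$
e_N(u)=\sup_{0\le U\le u}\ \sup_{t\ge0}\ \sup_{0\le f\le1}\ \mathbb E\,|\eta^N_t(f)-\eta_t(f)| .
$$

The Dirichlet eigenvalue of a Borel set $A$ is

$$
\lambda(A)=\inf\{\mathcal E(f):\ \mu(f^2)=1,\ f=0\text{ outside }A\},\qquad\inf\emptyset=+\infty .
$$

We call $A$ an *$a$-niche* if $\lambda(A)<a$. On such a set, a fitness advantage $a$ outweighs the losses due to mutation. The whole space is an $a$-niche for every $a>0$. Define

$$
K(a)=\inf_{t\ge0}\ \sup_{A,B\ a\text{-niches}}\ \frac{e^{at}}{\mathbb P_\mu(X_0\in A,\ X_t\in B)}\ \in[1,+\infty]. \tag{1}
$$

**Theorem 1.1.** *Let $0<\theta<1$. There are positive constants $C,\beta,\varepsilon$, depending only on $\theta$, such that for every reversible mutation (hypothesis (H1) below), every $a>0$ and every $N\ge2$:*

(i) *$e_N(\theta a)\le(2K(a))^C\,N^{-\beta}$, and one can take $\beta=1/2$ if $\theta<8/9$;*

(ii) *if $e_N(a/\theta)\le\varepsilon$, then $K(a)\le N^C$.*

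Let $\varepsilon_0$ be the value of $\varepsilon$ for $\theta=1/2$. Define the critical population size $N_c(u)$ as the smallest $N\ge2$ with $e_N(u)\le\varepsilon_0$, or $+\infty$ if there is none. The next statement follows at once.

**Corollary 1.2.** *There is a universal constant $C$ such that, for every reversible mutation and every $u>0$,*

$$
K(u/2)^{1/C}\le N_c(u)\le(2K(2u))^C,\qquad e_N(u/4)\le\frac{N_c(u)^C}{\sqrt N}\quad(N\ge2).
$$

Thus a fixed accuracy, reached with one population size, already forces the Monte Carlo rate at a smaller strength.

Letting $\theta$ tend to 1 identifies the critical strength exactly. Put

$$
\lambda_\infty=\lim_{v\downarrow0}\ \inf\{\lambda(A):\mu(A)\le v\}.
$$

Let $u_c=\lambda_\infty$ if $L$ has a spectral gap (that is, satisfies a Poincaré inequality), and $u_c=0$ otherwise.

**Corollary 1.3.** *Let the mutation be reversible.*

- *If $u<u_c$, then $e_N(u)=O(N^{-\beta})$ for some $\beta>0$, with $\beta=1/2$ when $u<8u_c/9$.*
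- *If $u>u_c$, then $\inf_{N\ge2}e_N(u)>0$.*
- *If the mutation is ergodic and some $P_t$ has a density with respect to $\mu$, then $u_c=\inf\sigma_{\rm ess}(-L)$.*

These results also hold for the Fleming–Viot form of the selection (see Section 3). The upper bound extends to initial laws with a bounded density (Theorem 4.1).

Reversibility and boundedness of $U$ are used throughout. In particular, we do not cover filtering models whose mutation depends on the observations, nor the unbounded potentials of the works cited above. A given fitness may need far fewer particles than the worst one. The powers $C$ are not optimized, and the case $u=u_c$ is left open.

## 2. Hypotheses and preliminary estimates

Our standing assumption is the following.

(H1) *$X$ is a time-homogeneous Markov process with càdlàg paths in $E$, whose laws $\mathbb P_x$ are measurable in $x$. Its semigroup is symmetric in $\mathbb L^2(\mu)$, where $\mu$ is a probability.*

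The norms $\|\cdot\|_r$ and the scalar product $\langle\cdot,\cdot\rangle$ refer to $\mu$. We write $\mathcal E(f)=\mathcal E(f,f)$ and recall two classical facts.

First, $\mathcal E(f)$ is the increasing limit, as $t\downarrow0$, of $(2t)^{-1}\mathbb E_\mu[(f(X_t)-f(X_0))^2]$. Hence composition with a 1-Lipschitz map does not increase $\mathcal E$. Moreover, the Cauchy–Schwarz inequality

$$
(x-y)\int_y^xz^{r-2}\,dz\ge\Big(\int_y^xz^{r/2-1}\,dz\Big)^2
$$

gives the Stroock–Varopoulos inequality

$$
\frac1{r-1}\,\mathcal E(g,g^{r-1})\ge\frac4{r^2}\,\mathcal E(g^{r/2}),\qquad r\ne0,1. \tag{2}
$$

It holds for bounded $g\ge0$ in the domain of $\mathcal E$, bounded away from zero when $r<2$.

Second, let $H$ be the sum of $-L$ and a bounded potential. Suppose that $\langle h,Hh\rangle\le b\|h\|_2^2$ in the sense of forms, and set $h_t=e^{-tH}h$. The spectral theorem gives

$$
\langle h_t,Hh_t\rangle\le b\|h_t\|_2^2,\qquad\langle h,h_t\rangle\ge e^{-bt}\|h\|_2^2 . \tag{3}
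$$

The next lemma passes from functions to niches and back. Its second part uses the truncation method of Bakry et al. (1995).

**Lemma 2.1.** (a) *If $h\ge0$, $h\ne0$, $\mathcal E(h)\le b\|h\|_2^2$ and $0<\delta<1$, then*

$$
\lambda(\{h>\delta\|h\|_2\})\le b/(1-\delta)^2 .
$$

(b) *Let $0<a<a'$. For every $a$-niche $A$, there are a set $A'\subset A$ and a function $g\neq0$ such that*

$$
0\le g\le1_{A'},\qquad\mathcal E(g)\le a'\mu(g^2),\qquad\mu(A')\le C\mu(g^2),
$$

*where $C$ depends only on $a'/a$.*

**Proof.** For (a), the function $(h-\delta\|h\|_2)_+$ has energy at most $\mathcal E(h)$ and norm at least $(1-\delta)\|h\|_2$.

For (b), take $f\ge0$ vanishing outside $A$, with $\mu(f^2)=1$ and $\mathcal E(f)<a$. Choose $R>1$ such that $a(\log R+1/2)\le a'(\log R-2)$. For $z>0$, set $f_z=(f\wedge Rz-z)_+$.

Between two given points, the increments of the functions $f_{zR^j}$, $j\in\mathbb Z$, have the same sign and add up to the increment of $f$. Hence $\sum_j\mathcal E(f_{zR^j})\le\mathcal E(f)$, and

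$$
\int_0^\infty\big[\mathcal E(f_z)+az^2\mu(f>z)\big]\frac{dz}z<a\Big(\log R+\frac12\Big).
$$

On the other hand, at each point,

$$
\int_0^\infty f_z^2\,\frac{dz}z\ge\int_{f/R}^f(f-z)^2\,\frac{dz}z\ge(\log R-2)f^2 .
$$

So there is a $z$ with $\mathcal E(f_z)+az^2\mu(f>z)<a'\mu(f_z^2)$. Take $A'=\{f>z\}$ and $g=f_z/(Rz)$. □

A linear change of time multiplies $L$, $u$ and $a$ by the same factor. For the upper bound we may therefore take $a=1$. In the rest of this section, "niche" means 1-niche, and we assume:

(H2) *There are $n\ge2$ and $0\le\tau\le\log n$ such that $\langle1_A,P_\tau1_B\rangle\ge1/n$ for all niches $A,B$.*

If $K(1)<\infty$, this holds with $n=2K(1)$; the bound on $\tau$ comes from $A=B=E$. Taking $B=E$ in (H2) shows that every niche has measure at least $1/n$.

Fix $0<\theta<1$ and put $b_r=4|r-1|/r^2$. Choose $p\in(2,3]$ with $b_p>\theta$, which is possible because $b_2=1$. When $\theta<8/9=b_3$, we choose $p=3$. Note also that $b_{-4}=5/4>\theta$.

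From now on, $c$ and $C$ are positive constants which depend only on $\theta$ and may change from line to line. Since $n\ge2$, a constant factor can be absorbed into $n^C$.

An *admissible flow* is a family $(g_t)$ of nonnegative functions, bounded on compact time intervals, such that in $\mathbb L^2(\mu)$

$$
g_t=P_tg_0+\int_0^tP_{t-s}(V_sg_s)\,ds,\qquad\mu(g_t)=1, \tag{4}
$$

for some measurable $V$ with $|V|\le\theta$. Its time interval may be finite. The Feynman–Kac representation of the solution of (4) gives

$$
g_t\ge e^{-\theta(t-s)}P_{t-s}g_s,\qquad s\le t. \tag{5}
$$

Since $L$ is self-adjoint, $t\mapsto g_t$ is continuous in $\mathbb L^2(\mu)$ and locally absolutely continuous for $t>0$. For almost every $t$, $g_t$ lies in the domain of $L$ and $\partial_tg_t=Lg_t+V_tg_t$ (Brezis, 1973, Theorem 3.6).

**Lemma 2.2.** *Let $(g_t)$ be admissible and $r\in\{2,p,-4\}$. If $r=-4$, assume that $g_0$ is bounded away from zero. Then $y_t=\mu(g_t^r)^{1/2}$ satisfies, for almost every $t$,*

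$$
2y_ty_t'\le|r|\big(\theta y_t^2-b_r\,\mathcal E(g_t^{r/2})\big). \tag{6}
$$

*If, for some $z>0$, none of the sets $\{g_t^{r/2}>z\}$, $t\ge s$, is a niche, then*

$$
y_t\le e^{-c(t-s)}y_s+Cz,\qquad t\ge s. \tag{7}
$$

**Proof.** The derivative of $\mu(g_t^r)$ is $-r\mathcal E(g_t,g_t^{r-1})+r\mu(V_tg_t^r)$, so (6) follows from (2). Under the second assumption,

$$
\mathcal E(g_t^{r/2})\ge\mathcal E\big((g_t^{r/2}-z)_+\big)\ge\big\|(g_t^{r/2}-z)_+\big\|_2^2\ge(y_t-z)_+^2\ge y_t^2-2zy_t .
$$

Thus $y_t'\le\frac{|r|}2\big(2b_rz-(b_r-\theta)y_t\big)$, which gives (7). □

We now show that admissible flows are driven into a class of functions with controlled positive and negative moments. Given $R_1,R_2\ge1$ and $j\in\{1,2\}$, let $\mathcal C_j$ be the set of functions $g$, bounded and bounded away from zero, such that

$$
\|g\|_p\le jR_1\,\mu(g),\qquad\|1/g\|_4\le jR_2/\mu(g).
$$

**Proposition 2.3.** *Assume* (H1) *and* (H2).

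(a) *Every admissible flow satisfies $\|g_t\|_p\le C(\|g_0\|_p+n)$.*

(b) *One can choose $R_1,R_2\le n^C$ and $1\le T\le C\log n$ so that every admissible flow with $g_0\in\mathcal C_2$ satisfies*

$$
\|g_t\|_p+\|1/g_t\|_4\le n^C\quad(t\ge0),\qquad g_t\in\mathcal C_1\quad(t\ge T).
$$

**Proof.** The set $\{g_t>n\}$ has measure less than $1/n$, so it is not a niche. By (7),

$$
\|g_t\|_p^{p/2}\le e^{-ct}\|g_0\|_p^{p/2}+C_1n^{p/2},
$$

where we may take $C_1\geq1$. This proves (a). Define $R_1$ by $R_1^{p/2}=2C_1n^{p/2}$. If $g_0\in\mathcal C_2$, then $\|g_t\|_p\le Cn$ for all $t$, and $\|g_t\|_p\le R_1$ for $t\ge C$.

We turn to the negative moment. Let $\theta'=(1+\theta)/2$. By (6) with $r=2$,

$$
\frac d{dt}\log\|g_t\|_2\le\theta-\frac{\mathcal E(g_t)}{\|g_t\|_2^2}.
$$

Since $1\le\|g_t\|_2\le Cn$, every time interval of length $T_1=C\log n$ contains a time $s$ with $\mathcal E(g_s)\le\theta'\|g_s\|_2^2$.

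Put $T_0=T_1+\tau$. Given $t\ge T_0$, choose such an $s$ in $[t-T_0,t-\tau]$ and set $h=P_{t-\tau-s}\,g_s$. Then $\|h\|_2\ge\mu(h)=1$, and $\mathcal E(h)\le\theta'\|h\|_2^2$ by (3). By Lemma 2.1(a), there is a niche $B$ with $h\ge c1_B$. Using (5) and (H2), we get for every niche $A$

$$
\mu(g_t1_A)\ge e^{-T_0}\langle1_A,P_\tau h\rangle\ge\frac{ce^{-T_0}}n=:2\delta .
$$

Consequently, $\{g_t<\delta\}$ is not a niche for any $t\ge T_0$. Here $n^{-C}\le\delta\le1$, and $\delta$ does not depend on $R_2$.

Apply Lemma 2.2 with $r=-4$, so that $y_t=\|1/g_t\|_4^2$. For $t\le T_0$, (6) gives $y_t\le e^{2T_0}y_0$. For $t\ge T_0$, (7) gives

$$
y_t\le e^{2T_0-c(t-T_0)}y_0+C_2\delta^{-2},
$$

with $C_2\ge1$. Define $R_2^2=2C_2\delta^{-2}$. As $y_0\le4R_2^2$, we have $y_t\le n^C$ at all times. We also have $y_t\le R_2^2$ once $4e^{2T_0-c(t-T_0)}\le1/2$, which holds for $t\ge C\log n$. □

Let $U$ be a fitness of strength $\theta$. For $s\le t$, set

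$$
Q_{s,t}g(x)=\mathbb E_x\Big[g(X_{t-s})\,e^{\int_s^tU_r(X_{r-s})\,dr}\Big].
$$

These operators satisfy

$$
Q_{s,t}g=P_{t-s}g+\int_s^tP_{r-s}(U_rQ_{r,t}g)\,dr. \tag{8}
$$

They provide two kinds of admissible flows.

- For bounded $g>0$, the backward flow $r\mapsto Q_{t-r,t}g/\mu(Q_{t-r,t}g)$ is admissible. Indeed, by (8), the logarithmic derivative of the denominator lies in $[0,\theta]$.
- If $\eta_0\le n\mu$, the densities $\phi_t=d\eta_t/d\mu$ form an admissible flow with $V_t=U_t-\eta_t(U_t)$. This is equation (10) of Del Moral and Miclo (2000), combined with the symmetry of $P_t$. In particular, $\|\phi_t\|_p\le Cn$.

**Proposition 2.4.** *Assume* (H1), (H2), *$0\le U\le\theta$ and $\eta_0\le n\mu$. For $0\le f\le1$ and $s\le t$,*

$$
\|Q_{s,t}(f-\eta_t(f))\|_p\le n^Ce^{-(t-s)/n^C}\,\mu(Q_{s,t}1).
$$

**Proof.** For $g\in\mathcal C_2$ and any $s$, the Cauchy–Schwarz and Jensen inequalities give

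$$
\eta_s(g)\le n^C\mu(g),\qquad\frac1{\eta_s(g)}\le\eta_s(1/g)\le\frac{n^C}{\mu(g)} . \tag{9}
$$

We use Doeblin's device of removing a common part. Let $s_k=t-kT$, as long as this is nonnegative. We construct $g_k^1,g_k^2\in\mathcal C_2$ and numbers $\rho_k$ such that

$$
g_k^1-g_k^2=Q_{s_k,t}(f-\eta_t(f)),\qquad\eta_{s_k}(g_k^1)=\eta_{s_k}(g_k^2)=\rho_k\,\eta_{s_k}(Q_{s_k,t}1).
$$

Start with $g_0^1=1+f$ and $g_0^2=1+\eta_t(f)$, so that $\rho_0\le2$.

At step $k$, set $G^i=Q_{s_{k+1},s_k}g_k^i$ and write $\eta=\eta_{s_{k+1}}$. Proposition 2.3 gives $G^i\in\mathcal C_1$. Since $\eta Q_{s_{k+1},s_k}$ is proportional to $\eta_{s_k}$, both functions have integral $\rho_k\,\eta(Q_{s_{k+1},t}1)$ under $\eta$. Define

$$
g_{k+1}^i=G^i-\tfrac12\,(G^1\wedge G^2).
$$

This function lies between $G^i/2$ and $G^i$, so it belongs to $\mathcal C_2$. By Jensen's inequality and (9),

$$
\frac1{\eta(G^1\wedge G^2)}\le\eta(1/G^1)+\eta(1/G^2)\le\frac{n^C}{\eta(G^1)} .
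$$

Hence $\rho_{k+1}\le(1-n^{-C})\rho_k$.

Proposition 2.3 also shows that $Q_{s_k,t}1\in\mathcal C_1$. Two more uses of (9) now give

$$
\|g_k^i\|_p\le n^C\eta_{s_k}(g_k^i)\le n^C\rho_k\,\mu(Q_{s_k,t}1).
$$

This proves the result at the times $s_k$. For $s_k-T<s\le s_k$, the operator $Q_{s,s_k}$ has norm at most $e^T\le n^C$ on $\mathbb L^p(\mu)$, and $\mu(Q_{s,t}1)\ge\mu(Q_{s_k,t}1)$. □

## 3. The interacting particle system

It costs nothing to allow a more general selection. Let particle $i$ jump onto particle $j$ at rate $\omega_t(\xi_t^i,\xi_t^j)/N$, where $\omega$ is measurable and

$$
0\le\omega\le u,\qquad\omega_t(x,y)-\omega_t(y,x)=U_t(y)-U_t(x). \tag{10}
$$

The model of Section 1.2 has $\omega_t(x,y)=U_t(y)$. The Fleming–Viot form has $\omega_t(x,y)=u-U_t(x)$, and $(U_t(y)-U_t(x))_+$ is a third choice. All our proofs use only (10).

Let $m$ denote the empirical measure of a configuration $\mathbf x\in E^N$, and let $\hat{\mathcal L}_t$ be the bounded generator of the selection jumps. A direct computation gives

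$$
\begin{aligned}
\hat{\mathcal L}_t[m(g)]&=m(U_tg)-m(U_t)m(g),\\
\hat{\mathcal L}_t[m(g)^2]&=2m(g)\,\hat{\mathcal L}_t[m(g)]+\frac1N\iint(g(y)-g(x))^2\omega_t(x,y)\,m(dx)\,m(dy).
\end{aligned} \tag{11}
$$

Set $Z_{s,t}=\exp\int_s^t\eta_r^N(U_r)\,dr$ and $Z_t=Z_{0,t}$. These variables are at least 1.

The following form of Dynkin's formula avoids any assumption on domains. Let $\mathcal P_t=P_t^{\otimes N}$. Suppose that bounded measurable functions $\Phi,\Psi$ on $[0,t]\times E^N$ satisfy

$$
\mathcal P_{t-s}\Phi_t=\Phi_s+\int_s^t\mathcal P_{r-s}\Psi_r\,dr\qquad(s\le t).
$$

Then, for $k=0,1,2$,

$$
\mathbb E_{s,\mathbf x}[Z_{s,t}^k\Phi_t(\xi_t)]=\Phi_s(\mathbf x)+\int_s^t\mathbb E_{s,\mathbf x}\Big[Z_{s,r}^k\big(\Psi_r+\hat{\mathcal L}_r\Phi_r+k\,m(U_r)\Phi_r\big)(\xi_r)\Big]dr. \tag{12}
$$

To see this, write Duhamel's formula for the bounded perturbation $\hat{\mathcal L}_r+k\,m(U_r)$ of $\mathcal P$, insert the relation between $\Phi$ and $\Psi$, and apply Fubini's theorem.

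The first identity below is the classical unbiasedness property.

**Lemma 3.1.** *For bounded measurable $g$, set*

$$
\Delta_{s,t}(g)=Z_{s,t}\,\eta_t^N(g)-\eta_s^N(Q_{s,t}g).
$$

*Then $\mathbb E_{s,\mathbf x}[\Delta_{s,t}(g)]=0$ and, for $1\le\alpha\le2$,*

$$
\mathbb E_{s,\mathbf x}|\Delta_{s,t}(g)|^\alpha\le4e^{5u(t-s)}N^{1-\alpha}\,m(P_{t-s}|g|^\alpha). \tag{13}
$$

*Likewise, $\mathbb E|\eta_0^N(g)-\eta_0(g)|^\alpha\le4N^{1-\alpha}\eta_0(|g|^\alpha)$.*

**Proof.** Write $g_r=Q_{r,t}g$. By (8), we may use (12) with $k=1$, $\Phi_r=m(g_r)$ and $\Psi_r=-m(U_rg_r)$. The integrand vanishes by (11), which proves the first assertion. Applied to $|g|$, it also gives

$$
\mathbb E_{s,\mathbf x}|\Delta_{s,t}(g)|\le2e^{u(t-s)}m(P_{t-s}|g|).
$$

Next take $k=2$ and

$$
\Phi_r=\frac1{N^2}\sum_{i\ne j}g_r(x_i)g_r(x_j)=m(g_r)^2-\frac1Nm(g_r^2).
$$

Formula (8) for two independent copies of $X$ gives $\Psi_r=-2m(U_rg_r)m(g_r)+2m(U_rg_r^2)/N$. By (11), the expression in parentheses in (12) equals

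$$
\frac1N\Big[\iint(g_r(y)-g_r(x))^2\omega_r\,dm\,dm+m(U_rg_r^2)-m(U_r)m(g_r^2)\Big]\le\frac{3u}N\,m(g_r^2).
$$

We have $Z_{s,r}\le e^{u(r-s)}$ and $g_r^2\le e^{2u(t-r)}P_{t-r}(g^2)$. By the first assertion,

$$
\mathbb E_{s,\mathbf x}[Z_{s,r}^2\,\eta_r^N(g_r^2)]\le e^{2u(t-s)}m(P_{t-s}(g^2)),\qquad s\le r\le t.
$$

Since $\Phi_s\le m(g_s)^2$, it follows that

$$
\mathbb E_{s,\mathbf x}[\Delta_{s,t}(g)^2]\le\frac{1+3u(t-s)}N\,e^{2u(t-s)}m(P_{t-s}(g^2)).
$$

The Riesz–Thorin theorem, applied to the linear map $g\mapsto\Delta_{s,t}(g)$ on the spaces $\mathbb L^\alpha(mP_{t-s})$, yields (13). The same interpolation handles the independent initial sample. □

**Remark 3.2.** The proof of unbiasedness applies to any Markov mutation, homogeneous or not. Let $\zeta\ge0$ be bounded and measurable, and apply it to the pair $(X_t,\ell_t)$, where $\ell_t=\int_0^t\zeta_r(X_r)\,dr$. Each particle then carries a counter $\ell_t^i$, which is copied at selection times. For bounded measurable $F$,

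$$
\mathbb E\Big[\frac{Z_t}N\sum_{i=1}^NF(\xi_t^i,\ell_t^i)\Big]=\mathbb E_{\eta_0}\Big[F(X_t,\ell_t)\,e^{\int_0^tU_r(X_r)\,dr}\Big]. \tag{14}
$$

The next lemma plays the role usually given to a Lyapunov function.

**Lemma 3.3.** *Assume* (H1), (H2), *$u=\theta$ and $\eta_0\le n\mu$. The mean measure $\bar\eta_t=\mathbb E[\eta_t^N]$ has a density $\bar\phi_t$ with respect to $\mu$, and $\|\bar\phi_t\|_p\le Cn$ for all $t$ and $N$.*

**Proof.** Since $Z_t\ge1$, Lemma 3.1 gives $\bar\eta_t\le\gamma_t\le ne^t\mu$. So $\bar\phi_t$ exists and is bounded on compact time intervals. Formula (12) with $k=0$ and $\Phi_s=m(P_{t-s}f)$ gives

$$
\bar\eta_t(f)=\eta_0(P_tf)+\int_0^t\mathbb E\Big[\eta_s^N\big((U_s-\eta_s^N(U_s))\,P_{t-s}f\big)\Big]ds .
$$

Now $|U_s-\eta_s^N(U_s)|\le\theta$. By the Radon–Nikodym theorem on $\mathbb R_+\times E$, the integral equals $\int_0^t\bar\eta_s(V_sP_{t-s}f)\,ds$ for a measurable $V$ with $|V|\le\theta$, which depends on neither $t$ nor $f$. By symmetry of the semigroup, $(\bar\phi_t)$ is an admissible flow. Proposition 2.3(a) concludes. □

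## 4. Time-uniform propagation of chaos and its converse

### 4.1. A sufficient population size

Part (i) of Theorem 1.1 is the following result with $n=2K(1)$ and $\beta=(p-2)/2$.

**Theorem 4.1.** *Assume* (H1), (H2), *$u=\theta$ and $\eta_0\le n\mu$. For all $N\ge2$, $t\ge0$ and $0\le f\le1$,*

$$
\mathbb E|\eta_t^N(f)-\eta_t(f)|\le n^CN^{-(p-2)/2}.
$$

**Proof.** Put $\alpha=p-1\in(1,2]$. The exponent conjugate to $p$ is $p/\alpha$, so Lemma 3.3 gives

$$
\bar\eta_s(|g|^\alpha)\le Cn\,\|g\|_p^\alpha\qquad(s\ge0). \tag{15}
$$

The same bound holds for $\bar\eta_s(P_r|g|^\alpha)$, because $P_r$ is a contraction of $\mathbb L^{p/\alpha}(\mu)$.

For $0\le k\le k_0=\lceil t\rceil$, let $s_k=(t-k)_+$ and

$$
\psi_k=\frac{Q_{s_k,t}1}{\mu(Q_{s_k,t}1)},\qquad\chi_k=\frac{Q_{s_k,t}(f-\eta_t(f))}{\mu(Q_{s_k,t}1)},\qquad M_k=\frac{\eta^N_{s_k}(\chi_k)}{\eta^N_{s_k}(\psi_k)} .
$$

Also set $M_{k_0+1}=\eta_0(\chi_{k_0})/\eta_0(\psi_{k_0})=0$. Then $|M_k|\le1$, and $M_0$ is the error to be estimated. By Propositions 2.3 and 2.4, with $\varrho=\exp(-n^{-C})$,

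$$
\|\psi_k\|_p+\|1/\psi_k\|_4\le n^C,\qquad\|\chi_k\|_p\le n^C\varrho^k. \tag{16}
$$

Write $\Delta_k=\Delta_{s_{k+1},s_k}$ for $k<k_0$, and $\Delta_{k_0}=\eta_0^N-\eta_0$. Lemma 3.1 and (15) give

$$
\mathbb E|\Delta_k(g)|^\alpha\le CnN^{1-\alpha}\|g\|_p^\alpha. \tag{17}
$$

For $k<k_0$, the function $\chi_k-M_{k+1}\psi_k$ has integral zero under $\eta^N_{s_{k+1}}Q_{s_{k+1},s_k}$. Therefore

$$
M_k-M_{k+1}=\frac{\Delta_k(\chi_k)-M_{k+1}\Delta_k(\psi_k)}{Z_{s_{k+1},s_k}\,\eta^N_{s_k}(\psi_k)} .
$$

The same formula holds for $k=k_0$ without the factor $Z$. Put $I_k=\eta^N_{s_k}(1/\psi_k)$. Jensen's inequality gives

$$
|M_k-M_{k+1}|\le I_k\,|\Delta_k(\chi_k)|+I_k\,|M_{k+1}|\,|\Delta_k(\psi_k)|. \tag{18}
$$

Apply (15) to $g=\psi_k^{-4/3}$. Since $4p/3\le4$, we get from (16)

$$
\mathbb E[I_k^{4\alpha/3}]\le\bar\eta_{s_k}(\psi_k^{-4\alpha/3})\le n^C .
$$

Moreover, $|M_k|\le\min\big(1,I_k\,\eta^N_{s_k}(|\chi_k|)\big)$, so

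$$
\mathbb E|M_k|^{4\alpha}\le\mathbb E|M_k|^{1/2}\le\big(\mathbb E[I_k]\;\bar\eta_{s_k}(|\chi_k|)\big)^{1/2}\le n^C\varrho^{k/2}.
$$

Hölder's inequality then gives $\mathbb E[I_k^\alpha|M_{k+1}|^\alpha]\le n^C\varrho^{k/8}$.

Raise (18) to the power $\alpha/2\le1$ and apply the Cauchy–Schwarz inequality to each term. With (16) and (17), this yields

$$
\mathbb E|M_k-M_{k+1}|^{\alpha/2}\le n^CN^{(1-\alpha)/2}\varrho^{k/16}.
$$

Finally,

$$
|M_0|\le|M_0|^{\alpha/2}\le\sum_{k=0}^{k_0}|M_k-M_{k+1}|^{\alpha/2}.
$$

The result follows because $\sum_k\varrho^{k/16}\le n^C$ and $\alpha-1=p-2$. □

**Remark 4.2.** The ratio $8/9$ appears because the Monte Carlo rate uses third moments. The same ratio separates fully pushed from semi-pushed travelling waves (Birzu et al., 2018). This suggests that it cannot be improved in general, but we do not prove it.

### 4.2. A necessary population size

We now prove part (ii) of Theorem 1.1. After a change of time, it reads as follows.

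**Theorem 4.3.** *Assume* (H1)*, and let $0<\theta<1$ and $N\ge2$. If $e_N(1)\le(1-\theta)/32$, then $K(\theta)\le N^C$.*

The idea is to favour a niche $A$ until every ancestral line has visited it, and then to favour a niche $B$. The exact formula benefits from $B$ whether or not it can be reached from $A$. The particles benefit only if the passage is possible.

**Proof.** Put $\kappa=(1-\theta)/4$ and $a_j=\theta+j\kappa$ for $j=0,1,2,3$. Recall that $\eta_0=\mu$ and that $\log\gamma_t(1)=\int_0^t\eta_s(U_s)\,ds$. For every fitness of strength 1, the hypothesis gives $\mathbb E|\log Z_t-\log\gamma_t(1)|\le\kappa t/8$. Hence

$$
\mathbb P\big(Z_t\ge e^{-\kappa t/2}\gamma_t(1)\big)\ge3/4. \tag{19}
$$

*Step 1: niches are not too small.* Let $(a,a')$ be $(a_0,a_1)$ or $(a_2,a_3)$. We claim that every $a$-niche $A$ carries a function $g$ with

$$
0\le g\le1_A,\qquad\mathcal E(g)\le a'\mu(g^2),\qquad\mu(g^2)\ge N^{-C_0}, \tag{20}
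$$

where $C_0$ depends only on $\theta$.

Take $A'$ and $g$ from Lemma 2.1(b), and put $v=\mu(g^2)$ and $U=1_{A'}$. Since $1-a'\ge\kappa$, (3) gives for all $s$

$$
\mathbb E_\mu\Big[e^{\int_0^s1_{A'}(X_r)\,dr}\Big]\ge\langle g,e^{s(L+1_{A'})}g\rangle\ge ve^{\kappa s}. \tag{21}
$$

Choose $s=(2/\kappa)\log(2/v)$. By (19), with probability at least $3/4$ we have $Z_s\ge2$, and so $\log Z_s\ge1/N$.

Use counters with $\zeta=U$. They satisfy $\ell_t^i\le N\log Z_t$, so they are all at most 1 while $\log Z_t<1/N$. By (14),

$$
\begin{aligned}
\mathbb E\big[\min(\log Z_s,1/N)\big]&=\int_0^s\mathbb E\big[\eta_t^N(A');\ \log Z_t<1/N\big]\,dt\\
&\le\int_0^s\mathbb E_\mu\big[1_{A'}(X_t)\,e^{\ell_t};\ \ell_t\le1\big]\,dt\le e\,s\,\mu(A').
\end{aligned} \tag{22}
$$

Therefore $3/4\le eNs\,\mu(A')\le CNv\log(2/v)\le CN\sqrt v$. This proves (20).

*Step 2: any two niches communicate.* Define $s$ and $S$ by

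$$
N^{-C_0}e^{\kappa s/2}=4eN,\qquad N^{-C_0}e^{\kappa S/2-s}=4(e^{s+1}+1).
$$

Then $1\le s<S\le C\log N$. We claim that for all $a_2$-niches $A$ and $B$,

$$
\max_{0\le r\le S}\langle1_A,P_r1_B\rangle\ge S^{-2}e^{-S}\ge N^{-C}. \tag{23}
$$

Take $U_t=1_A$ for $t<s$ and $U_t=1_B$ for $t\ge s$. Put

$$
\ell_A=\int_0^s1_A(X_r)\,dr,\qquad\ell_B=\int_s^S1_B(X_r)\,dr .
$$

By Step 1, (21) and stationarity, $\gamma_s(1)\ge N^{-C_0}e^{\kappa s}$ and $\gamma_S(1)\ge N^{-C_0}e^{\kappa(S-s)}$. By (19), each of the events

$$
\Omega_1=\{Z_s\ge4eN\},\qquad\Omega_2=\{Z_S\ge4(e^{s+1}+1)\}
$$

has probability at least $3/4$.

Now use counters with $\zeta_r=1_A\,1_{r<s}$. By (14),

$$
4e\,\mathbb P\big(\Omega_1\cap\{\min_i\ell_s^i<1\}\big)\le\mathbb E\Big[\frac{Z_s}N\sum_i1_{\ell_s^i<1}\Big]=\mathbb E_\mu[e^{\ell_A};\ \ell_A<1]\le e .
$$

So, with probability at least $1/4$, the event $\Omega_2$ occurs and all counters are at least 1 at time $s$. They are then at least 1 at time $S$ as well. Formula (14) at time $S$ gives

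$$
\mathbb E_\mu[e^{\ell_A+\ell_B};\ \ell_A\ge1]\ge e^{s+1}+1 .
$$

The paths with $\ell_B<1$ contribute at most $e^{s+1}$, and $\ell_A+\ell_B\le S$. Hence

$$
e^{-S}\le\mathbb P_\mu(\ell_A\ge1,\ \ell_B\ge1)\le\mathbb E_\mu[\ell_A\ell_B]\le S^2\max_{0\le r\le S}\langle1_A,P_r1_B\rangle,
$$

which is (23).

*Step 3: the time $S$ works for all pairs.* Let $A$ and $B$ be $\theta$-niches. We complete a passage by waiting in $B$. Take $g\le1_B$ as in (20), with $a'=a_1$. For $j\ge1$, set

$$
h_r=e^{r(L-j1_{E\setminus B})}g .
$$

Then $0\le h_r\le1$, and $h_S\le P_{S-r}h_r$ for $r\le S$. By (3),

$$
\mathcal E(h_r)+j\,\mu(h_r^21_{E\setminus B})\le a_1\|h_r\|_2^2\le1,\qquad\|h_S\|_2\ge e^{-S}\|g\|_2\ge N^{-C}.
$$

Lemma 2.1(a) provides an $a_2$-niche $B'$ with $h_S\ge N^{-C}1_{B'}$. Apply (23) to $A$ and $B'$. For some $r\le S$,

$$
N^{-C}\le\langle1_A,P_rh_S\rangle\le\langle1_A,P_Sh_r\rangle\le\langle1_A,P_S1_B\rangle+j^{-1/2}.
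$$

The constant $C$ does not depend on $j$, so we may let $j\to\infty$. Taking $t=S$ in (1), we conclude that $K(\theta)\le e^{S}N^C$, which is at most a fixed power of $N$. □

**Remark 4.4.** The fitness used above depends on $N$. When $u>\lambda_\infty$, a single time-dependent fitness defeats every $N$.

Indeed, take $u=1$ and $\lambda_\infty<\theta<1$, so that $v$ can be made arbitrarily small in Step 1. Suppose that $U$ is defined on $[0,t_0)$, and continue it by $1_{A'}$ during the time $s=(2/\kappa)\log(2/v)$. Then $\log\gamma_{t_0+s}(1)\ge\kappa s/2$ by (21). The argument of (22), with counters started at $t_0$, gives

$$
\mathbb P(\log Z_{t_0+s}\ge t_0+1)\le e^{t_0+1}Ns\,\mu(A'),
$$

which tends to zero with $v$. For small $v$, the average of $\mathbb E|\eta_t^N(U_t)-\eta_t(U_t)|$ over $[0,t_0+s]$ is thus at least $\kappa/4$. It suffices to repeat this for $N=2,3,\dots$ in turn.

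### 4.3. The critical selection strength

**Proof of Corollary 1.3.** By Theorem 1.1, the first two assertions follow if $K(a)$ is finite for $a<u_c$ and infinite for $a>u_c$.

Let $a<u_c$. Then $L$ has a spectral gap $\lambda_1>0$, and all $a$-niches have measure at least some $v>0$. For two such sets, $\langle1_A,P_t1_B\rangle\ge v^2-e^{-\lambda_1t}$. So $K(a)<\infty$.

Conversely, suppose that $K(a)<\infty$. Every $a$-niche has measure at least $1/K(a)$, so $a\le\lambda_\infty$. After a change of time, apply Proposition 2.4 with $U=0$ and $\eta_0=\mu$. It shows that $\|P_tf-\mu(f)\|_2$ decays exponentially for every bounded $f$, at a rate $\delta>0$ independent of $f$. The spectral measure of $f-\mu(f)$ therefore gives no mass to $[0,\delta)$. By density, $L$ has a spectral gap, and $a\le u_c$.

It remains to compare $\lambda_\infty$ with $\lambda_{\rm ess}=\inf\sigma_{\rm ess}(-L)$. This comparison is essentially known (Wang, 2000), and the argument is short. Unit vectors supported by sets of vanishing measure tend weakly to zero, which gives $\lambda_\infty\ge\lambda_{\rm ess}$.

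Suppose that $P_t$ has a density. This density lies in $\mathbb L^1(\mu\otimes\mu)$, so $P_t$ is compact from $\mathbb L^\infty$ to $\mathbb L^1$. By truncation, it is compact from $\mathbb L^2$ to $\mathbb L^1$. If $\lambda_{\rm ess}<\infty$, take a Weyl sequence $(f_k)$ for this value. Then

$$
\|P_tf_k-e^{-t\lambda_{\rm ess}}f_k\|_2\to0,\qquad\|P_tf_k\|_1\to0,
$$

so $\|f_k\|_1\to0$, while $\mathcal E(f_k)\to\lambda_{\rm ess}$. Lemma 2.1(a), applied to $|f_k|$ with $\delta$ arbitrarily small, gives $\lambda_\infty\le\lambda_{\rm ess}$.

Finally, under ergodicity, zero is a simple eigenvalue. There is then a spectral gap as soon as $\lambda_{\rm ess}>0$, so $u_c=\lambda_{\rm ess}$ in all cases. □

## 5. Examples of reversible mutations

### 5.1. Logarithmic Sobolev inequalities and positive curvature

Del Moral and Miclo (2000) used a lower bound on the curvature to verify their finite-time hypotheses. For reversible diffusions, a positive lower bound removes the dependence on time. This is a consequence of the next result.

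**Proposition 5.1.** *Assume* (H1)*, and that $\rho\,{\rm Ent}_\mu(f^2)\le\mathcal E(f)$ for some $\rho>0$ and all $f$ in the domain of $\mathcal E$. Then $K(a)\le e^{5a/\rho}$. Consequently, with a universal constant $C$,*

$$
e_N(u)\le\frac{e^{C(1+u/\rho)}}{\sqrt N}.
$$

**Proof.** If $f$ vanishes outside $A$, Jensen's inequality gives ${\rm Ent}_\mu(f^2)\ge\mu(f^2)\log(1/\mu(A))$. So every $a$-niche has measure at least $e^{-a/\rho}$.

We next use reverse hypercontractivity (Mossel et al., 2013), whose proof we recall. Let $g$ be bounded and bounded away from zero. Put $g_t=P_tg$ and $r=r(t)=1-e^{4\rho t}/2$. For $t>0$ with $r\ne0$,

$$
\mu(g_t^r)\,\frac d{dt}\Big(\frac1r\log\mu(g_t^r)\Big)=-\frac{4\rho(1-r)}{r^2}\,{\rm Ent}_\mu(g_t^r)-\mathcal E(g_t,g_t^{r-1}).
$$

This is nonnegative by (2) and the hypothesis, and the differentiated quantity is continuous through $r=0$. At $\tau=(\log4)/(4\rho)$ we have $r=-1$. Hence $\mu(1/P_\tau g)^{-1}\ge\mu(\sqrt g)^2$.

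The Cauchy–Schwarz inequality gives $\mu(A)^2\le\langle1_A,P_\tau g\rangle\,\mu(1/P_\tau g)$. Letting $g$ decrease to $1_B$, we obtain

$$
\langle1_A,P_\tau1_B\rangle\ge\mu(A)^2\mu(B)^2 .
$$

So $K(a)\le e^{a\tau+4a/\rho}\le e^{5a/\rho}$. Apply Theorem 1.1(i) with $\theta=1/2$. □

Consider $L=\Delta-\nabla W\cdot\nabla$ on a complete connected Riemannian manifold, with $W$ smooth and ${\rm Ric}+{\rm Hess}\,W\ge R>0$. The Bakry–Émery criterion gives $\rho=R/2$ (see Bakry et al., 2014). The error is then at most $e^{C(1+u/R)}/\sqrt N$, at all times and in every dimension, for merely measurable $U$ and $f$.

### 5.2. Three classical families

#### 5.2.1. A bounded generator

Let $E=\{0,1\}^d$, and let each coordinate flip at rate 1. Then, with universal constants,

$$
\log N_c(u)\asymp d\log(1+u/d),\qquad u\ge4,\ d\ge1 .
$$

By Corollary 1.2, it suffices to prove the same estimate for $\log K(a)$, $a\ge2$.

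For the lower bound, let $k=\min(d,\lfloor a/2\rfloor)$. The two subcubes on which the first $k$ coordinates are all 0, or all 1, have Dirichlet eigenvalue at most $k<a$. Their passage probability in (1) is at most $(t/2)^k$. Hence $K(a)\ge(2ea/k)^k$.

For the upper bound when $a\le d$, use Proposition 5.1 with $\rho=1$ (Gross, 1975). When $a\ge d$, take $t=d/a$. Every transition probability is then at least $(t/3)^d$, so $K(a)\le(6ea/d)^d$.

#### 5.2.2. Diffusions on a compact manifold

Let $E$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$ and diameter $D$. Let $L=\Delta-\nabla W\cdot\nabla$ with $W$ smooth. Then

$$
\log K(a)\sim D\sqrt a\qquad(a\to\infty).
$$

Thus $\log N_c(u)$ lies between two universal multiples of $D\sqrt u$ once $u$ is large enough.

For the lower bound, take two fixed small balls at a distance $D'$ close to $D$. They are $a$-niches for large $a$. The Davies–Gaffney estimate $\langle1_A,P_t1_B\rangle\le e^{-D'^2/(4t)}$ (Grigor'yan, 2009) gives $\log K(a)\ge D'\sqrt a$.

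For the upper bound, recall that the heat kernel satisfies $p_t\le c_Et^{-d/2}$ for $t\le1$, with a constant depending on $E$ and $W$. Together with (3) at $t=1/a$, this gives $e^{-1}\le c_Ea^{d/2}\mu(A)$ for every $a$-niche $A$ when $a\geq1$. By Varadhan's formula, $4t\log p_t(x,y)\to-{\rm dist}(x,y)^2$ uniformly as $t\to0$ (Norris, 1997). It remains to take $t=D/(2\sqrt a)$ in (1).

#### 5.2.3. Diffusions in Euclidean space

Let $L=\Delta-\nabla W\cdot\nabla$ on $\mathbb R^d$, where $W$ is smooth and $W(x)=|x|^q$ for $|x|\ge1$, with $q>0$. This mutation is ergodic and has transition densities. The operator $-L$ is unitarily equivalent to

$$
-\Delta+\tfrac14|\nabla W|^2-\tfrac12\Delta W,
$$

and the bottom of its essential spectrum is the limit of this potential at infinity. Corollary 1.3 gives three regimes for the worst error $e_N(u)$.

- If $q>1$, the rate $N^{-1/2}$ holds for every $u$.
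- If $q=1$, the critical strength is $1/4$, and the rate $N^{-1/2}$ holds for $u<2/9$.
- If $q<1$, the error stays bounded away from zero for every $u>0$, although the mutation is positive recurrent.

Finally, consider the Ornstein–Uhlenbeck generator $L=\Delta-x\cdot\nabla$. For $z\ge1$, the same unitary transformation in the first coordinate shows that the slab $A=\{|x_1-z|<1\}$ has $\lambda(A)\le(\pi^2+(z+1)^2)/4$. Its measure is at most $e^{-(z-1)^2/2}$. With $z=\sqrt a$ and $a$ large, we get $K(a)\ge1/\mu(A)\ge e^{a/4}$.

Hence $\log N_c(u)\asymp u$ for large $u$, uniformly in the dimension. The exponential dependence on $u/\rho$ in Proposition 5.1 therefore cannot be avoided.
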